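# Limits of Subspace Segmentation via the Sparse-Promoting Quasi-Rank Function Under the Zero-Diagonal Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Li et al. showed that, for clean data from independent subspaces, every sparse-promoting quasi-rank function is minimized by a block-diagonal self-representation. In this paper, we show that this guarantee does not survive the usual requirement that no point represents itself. With a zero diagonal, nonzero data points and any strictly concave penalty, no representation with a disconnected affinity graph is even locally optimal. The failure is also large. For the fraction function and $k$ independent subspaces, near-optimal solutions keep on average only an $O(1/k)$ share of their squared coefficients in the correct cluster. For the Schatten-$q$ and logarithmic penalties, with fixed rank and leverage scores of order $1/N$, the affinity graph of $N$ points asymptotically has no cut lighter than a structureless graph would have. Finally, we find the exact worst-case weight of an entrywise penalty that restores block-diagonality on independent subspaces. It is $1-2^{q-1}$ for the Schatten-$q$ and $\ell_q$ pair with $0<q<1$, $1/2$ for the logarithmic pair, and $1/4$ for rank and $\ell_0$.

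**INDEX TERMS** Block-diagonal property, low rank representation, lower bound, sparse-promoting quasi-rank function, subspace segmentation, zero-diagonal constraint.

## I. INTRODUCTION

Spectral methods for subspace segmentation write the data as $Y=YC$, choose $C$ by minimizing a regularizer, and cluster the graph with weights $|c_{ij}|+|c_{ji}|$ [2]–[4]. The basic test of a regularizer is whether it gives a block-diagonal $C$ on clean data from independent subspaces.

Li et al. [1] asked which nonconvex substitutes for the rank pass this test. They considered $\mathcal P(C)=\sum_i p(\sigma_i(C))$ with $p$ concave and nondecreasing, and showed that the block-diagonal shape interaction matrix [5] minimizes every such function. They concluded that all of these functions are reasonable measures of low rank in subspace clustering.

Their model lets a point take part in its own representation. Many models forbid this by requiring $\operatorname{diag}(C)=0$ [2], [7], [9], [10]. For the standard convex regularizers, a block-diagonal optimal solution exists with or without this constraint [7], [8]. The constraint also looks harmless, because the diagonal of the shape interaction matrix tends to zero as the sample grows. Can the guarantee of [1] be extended to the zero-diagonal model? If not, how much sparsity must be added to recover it?

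In this paper, both questions are studied for data with no zero point.

First, we show that the extension fails on every feasible data set. If $p$ is strictly concave, each local minimizer has a connected affinity graph (Theorem 1). Among all sparse-promoting quasi-rank functions, only multiples of the nuclear norm always admit a block-diagonal minimizer (Corollary 1).

Second, we measure the failure. For independent subspaces, we prove a lower bound that charges a representation for the weight it keeps inside the correct clusters (Theorem 2). For fixed rank and vanishing leverage scores, we find the limiting form of the solutions for a class that includes the Schatten-$q$ and logarithmic penalties (Theorem 3). When the leverage scores are $O(1/N)$, the affinity graph asymptotically has no sparse cut (Corollary 2).

Finally, we add the entrywise penalty built from the same $p$. For three standard penalties we find the exact weight above which all solutions are block-diagonal on all data from independent subspaces (Theorem 4).

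These results do not contradict [1], where the diagonal is free. They show where its conclusion stops.

The rest of the paper proceeds as follows. Section II discusses earlier work, and Section III introduces the model and the tools. Sections IV, V and VI treat arbitrary data, many subspaces and many samples, respectively. Section VII treats the model with a sparse term. Section VIII gives examples, and Section IX concludes.

## II. RELATED WORK

### A. LOW RANK REPRESENTATION WITH A FREE DIAGONAL

Let $Y=U_1\Sigma V_1^\top$ be a compact singular value decomposition (SVD). The shape interaction matrix $\Pi=V_1V_1^\top$ solves

$$\min_C f(C)\quad \text{s.t.}\quad Y=YC \tag{II.1}$$

when $f$ is the nuclear norm [3], [4], any unitarily invariant norm [6], or any sparse-promoting quasi-rank function [1].

The negative result closest to ours is due to Lu et al. [7, Example 1]. They give a four-point instance of (II.1), with $f$ the rank, that has an optimal solution which is not block-diagonal. That example is a tie, since $\Pi$ is optimal too. In our setting the block-diagonal matrices lose strictly, and on all data.

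### B. CONVEX MODELS WITH A ZERO DIAGONAL

The enforced block diagonal conditions of [7], [8] require that deleting nonzero off-diagonal blocks of $C$ decreases $f(C)$. They cover the $\ell_1$ norm, the Frobenius norm and $\|C\|_*+\lambda\|C\|_1$ for every $\lambda>0$, with or without a zero diagonal. The last regularizer is analyzed beyond independent subspaces in [9]. The conditions are only sufficient, so their failure says nothing about the minimizers. It is also noted in [8] that the nuclear norm alone can be unchanged by the deletion.

### C. NONCONVEX LOW RANK AND SPARSE MODELS

Cheng et al. [11] combine Schatten and entrywise quasi-norms. Brbić and Kopriva [10] combine concave spectral and entrywise penalties, including rank and $\ell_0$, under $\operatorname{diag}(C)=0$, and analyze the convergence of their algorithms. Section VII studies noiseless models of this type. We are not aware of an earlier determination of the weights for which they are block-diagonal.

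## III. THE ZERO-DIAGONAL MODEL

In this section we fix the notation, state the results that we quote, and construct a cheap feasible matrix.

**Definition 1** (following [1]): A continuous even function $p:\mathbb R\to\mathbb R$ is a *(strict) sparse-promoting function* if $p(0)=0$ and $p$ is nondecreasing and (strictly) concave on $(0,\infty)$. We exclude $p\equiv0$, so $p(t)>0$ for $t\ne0$. Its *quasi-rank function* and *matrix function* are

$$\mathcal P(C)=\sum_i p(\sigma_i(C)),\qquad \mathcal P^*(C)=\sum_{i,j}p(c_{ij}),$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. We write $p(\infty)=\sup p$.

Throughout, $Y\in\mathbb R^{m\times N}$ has rank $r$ and no zero column. The matrix $\Pi$ is the orthogonal projector onto the row space of $Y$, and $Q=I-\Pi$ projects onto $\ker Y$. The *leverage scores* are $\ell_i=\Pi_{ii}>0$. They sum to $r$, and we put $\mu=\max_i\ell_i$. We study

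$$\min_{C\in\mathcal F}\mathcal P(C),\qquad \mathcal F=\{C:\ Y=YC,\ \operatorname{diag}(C)=0\}. \tag{III.1}$$

The condition $Y=YC$ is equivalent to $\Pi C=\Pi$. A feasible $C$ is *$\varepsilon$-optimal* if $\mathcal P(C)\le\inf_{\mathcal F}\mathcal P+\varepsilon$. Its *affinity graph* has the weight matrix $W=(|C|+|C|^\top)/2$, with absolute values taken entrywise.

**Definition 2:** The data are *drawn from $k$ independent subspaces* if $Y=[Y_1,\dots,Y_k]$ with $k\ge2$, $d_j=\operatorname{rank}(Y_j)\ge1$ and $\sum_jd_j=r$. Let $D_j$ be the diagonal projector onto the indices of $Y_j$, and let $C^B=\sum_jD_jCD_j$. We call $C$ *block-diagonal* if $C=C^B$.

**Lemma 1** (Rotfel'd [12], Weyl [13]): Let $p$ be sparse-promoting, and let $A,B$ be square matrices of the same size.

(1) $\mathcal P(A+B)\le\mathcal P(A)+\mathcal P(B)$. In particular, $\mathcal P(A)\le\mathcal P^*(A)$.

(2) Order the eigenvalues of $A$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Then $\prod_{i\le n}|\lambda_i|\le\prod_{i\le n}\sigma_i(A)$ for every $n$. If $\sigma_1(A)\le T$ and $x\mapsto p(e^x)$ is convex on $(-\infty,\log T]$, then $\sum_ip(|\lambda_i|)\le\mathcal P(A)$.

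**Lemma 2** (Heinävaara [14, Theorem 1.4 and Corollary 1.5]): Let $q>0$ and $\|A\|_{S_q}^q=\sum_i\sigma_i(A)^q$. For square matrices $A,B$ of the same size, there are a positive measure $\nu$ and real functions $f,g\in L_q(\nu)$ such that

$$\|xA+yB\|_{S_q}^q=\int|xf+yg|^q\,d\nu\qquad\text{for all }x,y\in\mathbb R.$$

**Lemma 3:** Let $C\in\mathcal F$.

(1) $\sigma_r(C)\ge1$, $\operatorname{range}(C)\cap\ker Y\neq\{0\}$, and $\operatorname{rank}(C)\ge r+1$.

(2) For data from independent subspaces, $D_j$ commutes with $\Pi$ and $\operatorname{tr}(D_j\Pi)=d_j$. Moreover, $YD_iCD_j=0$ for $i\ne j$, and $C^B\in\mathcal F$.

*Proof:* (1) We have $C^\top C\succeq C^\top\Pi C=\Pi$, so $\sigma_r(C)\ge1$. A nonzero idempotent matrix has positive trace, so $C^2\neq C$. The columns of $C^2-C$ lie in $\operatorname{range}(C)\cap\ker Y$. Thus $Y$ maps $\operatorname{range}(C)$ onto an $r$-dimensional space with a nontrivial kernel.

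(2) Independence gives $\ker Y=\bigoplus_j\ker Y_j$, which proves the first two claims. For $i\neq j$ we get $\Pi D_iCD_j=D_i\Pi D_j=0$, and the rest follows. □

The next lemma removes the whole diagonal of $\Pi$ by one rank-one correction. The choice of signs in its proof is the argument of Bang's plank lemma [15].

**Lemma 4:** The set $\mathcal F$ is nonempty if and only if $\mu<1$. In that case it contains a matrix $C_0=\Pi-\xi\zeta^\top$ with $\xi\in\ker Y$ and

$$\|\xi\|\,\|\zeta\|\le\rho:=\sum_{i=1}^N\frac{\ell_i}{1-\ell_i}\le\frac r{1-\mu}. \tag{III.2}$$

Consequently, $\inf_{\mathcal F}\mathcal P\le rp(1)+p(\rho)$.

*Proof:* If $\ell_i=1$, then $\Pi e_i=e_i$, and $\Pi C=\Pi$ forces $c_{ii}=1$.

Suppose that $\mu<1$. Among the vectors with entries $x_i=\pm\sqrt{\ell_i/(1-\ell_i)}$, choose one that maximizes $x^\top Qx$, and put $\xi=Qx$. Reversing the sign of $x_i$ changes $x^\top Qx$ by $4(x_i^2Q_{ii}-x_i\xi_i)$. Hence

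$$x_i\xi_i\ge x_i^2(1-\ell_i)=\ell_i>0.$$

Define $\zeta_i=\ell_i/\xi_i$. Then $C_0\in\mathcal F$ and $|\zeta_i|\le|x_i|$. Both $\|\xi\|$ and $\|\zeta\|$ are at most $\|x\|=\sqrt\rho$. The last claim follows from Lemma 1(1). □

## IV. SUBSPACE SEGMENTATION WITH ARBITRARY DATA

In this section we show that any two disconnected parts of a representation can be joined at a profit. The proof moves inside a face of the positive semidefinite cone, as in Pataki's rank bound [16]. It is a matrix counterpart of the perturbation in [1, Lemma 1]. No assumption on subspaces is needed.

**Theorem 1:** (1) Let $p$ be a strict sparse-promoting function. If the affinity graph of $C\in\mathcal F$ is disconnected, then $C$ is not a local minimizer of (III.1).

(2) Let $p$ be any sparse-promoting function. If (III.1) has an optimal solution, then it has one with a connected affinity graph.

*Proof:* Suppose that the graph of $C\in\mathcal F$ is disconnected. After a permutation, $C=C_1\oplus C_2$ and $Y=[Y^{(1)},Y^{(2)}]$, where $Y^{(j)}C_j=Y^{(j)}\neq0$ and $\operatorname{diag}(C_j)=0$. By Lemma 3(1), there are unit vectors

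$$u_j\in\operatorname{range}(C_j)\cap\ker Y^{(j)},\qquad j=1,2.$$

Take polar decompositions $C_j=\Gamma_jO_j$, with $\Gamma_j\succeq0$ and $O_j$ orthogonal. Put $\Gamma=\Gamma_1\oplus\Gamma_2$, $O=O_1\oplus O_2$, and

$$H=\begin{pmatrix}0&u_1u_2^\top\\u_2u_1^\top&0\end{pmatrix},\qquad C(t)=(\Gamma+tH)O. \tag{IV.1}$$

We have $YH=0$, and the diagonal blocks of $HO$ vanish. Hence $C(t)\in\mathcal F$.

Since $\operatorname{range}(H)\subseteq\operatorname{range}(\Gamma)$, the matrix $\Gamma+tH$ is positive semidefinite for small $|t|$. For such $t$, $\mathcal P(C(t))=\operatorname{tr}p(\Gamma+tH)$. Choose an orthonormal eigenbasis $\{x_i\}$ of $\Gamma$ in which each vector is supported on one of the two parts. Then $x_i^\top Hx_i=0$, and Jensen's inequality gives

$$\mathcal P(C(t))=\sum_ix_i^\top p(\Gamma+tH)x_i\le\sum_ip(x_i^\top\Gamma x_i)=\mathcal P(C). \tag{IV.2}$$

If $p$ is strict, equality requires every $x_i$ to be an eigenvector of $\Gamma+tH$. Then $tH$ is diagonal in this basis and has zero diagonal, so $t=0$. This proves (1).

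For (2), take an optimal solution with the fewest connected components. If it has more than one, then $C(t)$ is optimal for small $t\neq0$ by (IV.2). It keeps all the old edges and adds an edge between the two parts, which is a contradiction. □

**Corollary 1:** A sparse-promoting function $p$ admits a block-diagonal optimal solution of (III.1) for all feasible data from independent subspaces if and only if $p(t)=c|t|$ for some $c>0$.

*Proof:* For the nuclear norm a minimizer $C$ exists. The matrix $C^B$ is feasible and $\|C^B\|_*\le\|C\|_*$, as in [7], [8].

Conversely, take two independent subspaces of dimension $d$. In each, take the $d+1$ vertices of a regular simplex centered at the origin. Then $\ker Y_j$ is spanned by the all-ones vector $\mathbf 1$, so the only feasible diagonal block is $I-\mathbf 1\mathbf 1^\top$. The only block-diagonal feasible matrix therefore costs $2dp(1)+2p(d)$.

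The $(2d+2)\times(2d+2)$ matrix $\Pi-\frac d{d+1}\mathbf 1\mathbf 1^\top$ is also feasible, and it costs $2dp(1)+p(2d)$. Thus $p(2d)\ge2p(d)$. By concavity, $p$ is linear on $[0,2d]$, and $d$ is arbitrary. □

**Remark 1:** Theorem 1 remains true under the symmetry constraint $C=C^\top$ of [4]. A nonzero symmetric $C_j$ with zero trace has a unit eigenvector $u_j$ with a negative eigenvalue. It lies in $\ker Y^{(j)}$ because $Y^{(j)}C_j=Y^{(j)}$. With this choice, $HO=-H$ is symmetric.

**Remark 2:** For corrupted data $X$, the model of [1] minimizes $\frac12\|G\|_F^2+\lambda_1\mathcal P(C)+\lambda_2\mathcal P^*(E)$ subject to $X=Y+G+E$ and $Y=YC$. Add $\operatorname{diag}(C)=0$, and let $p$ be strict and $\lambda_1>0$. Fixing $Y,G,E$ and applying Theorem 1 shows that every local minimizer whose $Y$ has no zero column has a connected affinity graph.

## V. SUBSPACE SEGMENTATION WITH MANY SUBSPACES

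A connected graph can still be close to block-diagonal. In this section we rule this out, for many subspaces, by a lower bound on $\mathcal P$.

For data from independent subspaces, define

$$\theta_j(C)=\frac{\|D_jCD_j\|_F^2}{\|CD_j\|_F^2}\in[0,1]. \tag{V.1}$$

This is the share of the squared coefficients of cluster $j$ that stays in cluster $j$. Its average over $j$ is $1$ for a block-diagonal matrix. It is about $1/k$ for a matrix whose off-diagonal entries all have the same size, when $N$ is much larger than $k$.

**Theorem 2:** Let $p$ be any sparse-promoting function, and let the data be drawn from $k$ independent subspaces with $\mu<1$. Put

$$\kappa=p(2)-p(1),\qquad K=\max\Big\{3,\frac8{\min_jd_j}\Big\},\qquad \delta=\min\{p(\rho),\ 2(p(\infty)-p(1))\}.$$

Then $\inf_{\mathcal F}\mathcal P\le rp(1)+\delta$, while every $C\in\mathcal F$ satisfies

$$\mathcal P(C)\ge rp(1)+\frac\kappa K\sum_{j=1}^k\theta_j(C). \tag{V.2}$$

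Hence, if $\kappa>0$, every $\varepsilon$-optimal solution satisfies

$$\frac1k\sum_{j=1}^k\theta_j(C)\le\frac{K(\delta+\varepsilon)}{\kappa k}. \tag{V.3}$$

If $\kappa=0$, problem (III.1) has no optimal solution.

*Proof:* *Step 1: the upper bound.* By Lemma 4, it suffices to treat bounded $p$ and to prove the bound with $2(p(\infty)-p(1))$.

Put $F_1=D_1$ and $F_2=I-D_1$. Choose unit vectors $x_j\in\operatorname{range}(F_j\Pi)$, and set

$$x=x_1+x_2,\qquad G=F_1\xi x_2^\top+F_2\xi x_1^\top,\qquad C_t=C_0+tG.$$

Since $\Pi G=0$ and $\operatorname{diag}(G)=0$, we have $C_t\in\mathcal F$. The columns of $C_t-\Pi$ lie in the span of $F_1\xi$ and $F_2\xi$. Therefore $\sigma_i(C_t)\le1$ for $i\ge3$.

From $\Pi x=x$ and $Gx=\xi$ we obtain

$$C_t-t^{-1}x\zeta^\top=(\Pi+tG)(I-t^{-1}x\zeta^\top).$$

The right side has rank at most $r$, because $G=G\Pi$. Thus $\sigma_{r+1}(C_t)\to0$ as $t\to\infty$, and

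$$\limsup_{t\to\infty}\mathcal P(C_t)\le2p(\infty)+(r-2)p(1).$$

*Step 2: splitting the cost.* Let $C=\sum_{i=1}^N\sigma_iu_iv_i^\top\in\mathcal F$ be a full SVD, and put $\omega_i=\|\Pi v_i\|^2$. From $\Pi C=\Pi$ we get

$$\sigma_i\Pi u_i=\Pi v_i. \tag{V.4}$$

Hence $\omega_i\le\min\{1,\sigma_i^2\}\le\min\{1,\sigma_i\}$. Also $\sum_i\omega_i=r$. Define

$$\mathcal S=\{i:\sigma_i\le2\},\qquad n=N-|\mathcal S|,\qquad \tau=\sum_{i\in\mathcal S}(\sigma_i-\omega_i).$$

For $i\in\mathcal S$, concavity gives

$$p(\sigma_i)-\omega_ip(1)\ge p(\sigma_i)-p(\omega_i)\ge\kappa(\sigma_i-\omega_i),$$

since $\omega_i\le1$ and $\sigma_i\le2$. For $i\notin\mathcal S$, we have $p(\sigma_i)-\omega_ip(1)\ge\kappa$. Summing over $i$,

$$\mathcal P(C)-rp(1)\ge\kappa(n+\tau). \tag{V.5}$$

*Step 3: the small singular values.* Let $M=\sum_{i\in\mathcal S}\sigma_iu_iv_i^\top$. The Cauchy–Schwarz inequality gives $\|Qu_i\|\|Qv_i\|\le1-\|\Pi u_i\|\|\Pi v_i\|$. Together with (V.4), this yields

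$$\|QMQ\|_*\le\sum_{i\in\mathcal S}\sigma_i\|Qu_i\|\|Qv_i\|\le\tau.$$

Next, $\sigma^2-\omega\le3(\sigma-\omega)$ whenever $0\le\sigma\le2$ and $\omega\le\min\{1,\sigma\}$. Therefore

$$\|QM\|_F^2=\sum_{i\in\mathcal S}(\sigma_i^2-\omega_i)\le3\tau.$$

Put $\alpha_j=|\operatorname{tr}(D_jQM)|=|\operatorname{tr}(D_jQMQ)|$ and $\eta_j=\|QMD_j\|_F^2$. Then $\sum_j\alpha_j\le\tau$ and $\sum_j\eta_j\le3\tau$.

*Step 4: the large singular values.* Let $U$ have the columns $u_i$, $i\notin\mathcal S$, and let $L=C-M=UU^\top C$. Put $h_j=\|D_jU\|_F^2$ and $\nu_j=\|CD_j\|_F^2$. Then $\sum_jh_j=n$, $\nu_j\ge\|\Pi D_j\|_F^2=d_j$, and

$$\|D_jQLD_j\|_*\le\|QD_jU\|_F\,\|U^\top CD_j\|_F\le\sqrt{h_j\nu_j}. \tag{V.6}$$

We have $C=\Pi+QL+QM$ and $\operatorname{tr}(D_jC)=0$. Hence

$$d_j\le\sqrt{h_j\nu_j}+\alpha_j\le\frac{d_j}2+\frac{h_j\nu_j}{2d_j}+\alpha_j,$$

that is, $d_j\le h_j\nu_j/d_j+2\alpha_j$. Using (V.6) once more,

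$$\|D_jCD_j\|_F^2=d_j+\|D_jQCD_j\|_F^2\le d_j+2h_j\nu_j+2\eta_j.$$

Divide by $\nu_j\ge d_j$ to get $\theta_j\le3h_j+2(\alpha_j+\eta_j)/d_j$. Thus $\sum_j\theta_j\le K(n+\tau)$, and (V.5) proves (V.2). Inequality (V.3) follows.

If $\kappa=0$, then $p$ is constant on $[1,\infty)$, so $\delta=0$. But Lemma 3(1) gives $\mathcal P(C)>rp(1)$ for every $C\in\mathcal F$. The infimum is therefore not attained. □

## VI. SUBSPACE SEGMENTATION WITH MANY SAMPLES

In this section the rank is fixed and the leverage scores tend to zero. The diagonal of $\Pi$ then has Frobenius norm at most $\sqrt{r\mu}\to0$. We show that removing it nevertheless moves the solution by a matrix of norm $r$.

We use the following condition on a strict sparse-promoting function.

**(H)** There is $T>0$ such that $p(T)>p(1)+p(r)$ and $\phi(x)=p(e^x)$ is strictly convex on $(-\infty,\log T]$.

It holds for every $r$ when $p(t)=|t|^q$ with $0<q<1$, and when $p(t)=\log(1+|t|/\gamma)$ with $\gamma>0$.

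**Theorem 3:** Fix $r\ge2$ and a strict sparse-promoting function $p$ that satisfies (H). Consider a sequence of data matrices of rank $r$ with $\mu\to0$, and let $C$ be $o(1)$-optimal solutions of (III.1). Then $\mathcal P(C)\to rp(1)+p(r)$, and there are vectors $z$ with entries $z_i=\pm\sqrt{\ell_i}$ such that

$$\|C-(\Pi-zz^\top)\|_*\to0. \tag{VI.1}$$

*Proof:* *Step 1: the eigenvalues.* By Lemma 4,

$$\mathcal P(C)\le rp(1)+p(r)+o(1). \tag{VI.2}$$

Since $\sigma_r\ge1$, this gives $p(\sigma_1)\le p(1)+p(r)+o(1)$. Hence $\sigma_1<T$ eventually.

The subspace $\ker Y$ is invariant under $C$, and $\Pi C=\Pi$. So the eigenvalues of $C$ are $1$, repeated $r$ times, and the eigenvalues $\beta_i$ of its restriction to $\ker Y$. The zero trace gives $\sum_i\beta_i=-r$.

Let $b=\max_i|\beta_i|>0$. The function $p(t)/t$ is strictly decreasing on $(0,\infty)$. By Lemma 1(2) and (VI.2),

$$r\,\frac{p(b)}b\le\sum_ip(|\beta_i|)\le p(r)+o(1).$$

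Therefore $\liminf b\ge r$. Lemma 1(2) also gives $\sigma_1\ge b$ and $\sigma_1\cdots\sigma_{r+1}\ge b$.

*Step 2: the singular values.* Let $(s_1,\dots,s_{r+1})$ be a limit point of $(\sigma_1,\dots,\sigma_{r+1})$. Then $s_1\ge r$ and $\prod_is_i\ge r$, so we may put $x_i=\log s_i$.

Let $\alpha>\beta\ge0$ be the right derivatives of $\phi$ at $\log r$ and at $0$. Use the supporting line at $\log r$ for $x_1$, and the supporting line at $0$ for the other $x_i$. This gives

$$\sum_{i=1}^{r+1}\phi(x_i)\ge p(r)+rp(1)+(\alpha-\beta)(x_1-\log r)+\beta\Big(\sum_{i=1}^{r+1}x_i-\log r\Big).$$

The last two terms are nonnegative. By (VI.2), the left side is at most $p(r)+rp(1)$. So equality holds in every supporting-line bound, and strict convexity forces

$$(\sigma_1,\dots,\sigma_{r+1})\to(r,1,\dots,1).$$

Now (VI.2) gives $\sum_{i>r+1}p(\sigma_i)\to0$, and so $\mathcal P(C)\to rp(1)+p(r)$. Since $p(t)\ge tp(T)/T$ on $[0,T]$, we also get $\sum_{i>r+1}\sigma_i\to0$. In particular,

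$$\|C\|_*\to2r,\qquad\|C\|_F^2\to r^2+r. \tag{VI.3}$$

*Step 3: the leading singular vectors.* The matrix $J=2\Pi-I$ is orthogonal, and $\operatorname{tr}(JC)=2r$. Hence

$$\sum_i\sigma_i\|Ju_i-v_i\|^2=2(\|C\|_*-2r)\to0,$$

so $Ju_1-v_1\to0$. Applying $\Pi$ and using (V.4) gives $(1-\sigma_1)\Pi u_1\to0$. Since $\sigma_1\to r\ge2$, we obtain $\Pi u_1\to0$ and $u_1+v_1\to0$.

Thus $QCv_1=\sigma_1Qu_1=-rv_1+o(1)$. By (VI.3),

$$\|QC(I-v_1v_1^\top)\|_F^2=\|C\|_F^2-r-\|QCv_1\|^2\to0.$$

It follows that $R=C-\Pi+rv_1v_1^\top$ tends to zero in Frobenius norm. By Step 2, $R$ is the sum of a matrix of rank at most $2r+2$ and a matrix of nuclear norm $o(1)$. Hence $\|R\|_*\to0$.

*Step 4: the diagonal.* Since $c_{ii}=0$, we have $R_{ii}=r(v_1)_i^2-\ell_i$. Give $z_i=\pm\sqrt{\ell_i}$ the sign of $(v_1)_i$, choosing either sign if $(v_1)_i=0$. Then

$$\|z-\sqrt r\,v_1\|^2\le\sum_i|\ell_i-r(v_1)_i^2|\le\|R\|_*\to0,$$

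which proves (VI.1). □

For index sets $A,B$, write $W(A,B)=\mathbf 1_A^\top W\mathbf 1_B$, and let $\operatorname{vol}=\mathbf 1^\top W\mathbf 1$. Let $\pi_A=\mathbf 1_A^\top W\mathbf 1/\operatorname{vol}$ be the share of the total degree that lies in $A$. A structureless graph with the same degrees has weights proportional to products of degrees. In that graph, the cut between $A$ and $A^c$ has relative weight exactly $\pi_A(1-\pi_A)$.

**Corollary 2:** Under the assumptions of Theorem 3, the following hold.

(1) The second largest eigenvalue of $W$ is at most $o(1)$, while the largest is at least $r-1-o(1)$.

(2) If $\mu=O(1/N)$, then uniformly over all index sets $A$,

$$\frac{W(A,A^c)}{\operatorname{vol}}\ge\pi_A(1-\pi_A)-o(1). \tag{VI.4}$$

(3) If the data are drawn from independent subspaces of fixed dimensions $d_j$, then $\theta_j(C)\to(d_j+1)/(r+1)$.

*Proof:* Write $z=Sg$, where $g_i=\sqrt{\ell_i}$ and $S$ is a diagonal matrix of signs. Since $\Pi\succeq0$, we have $|\Pi_{ij}|\le g_ig_j$. Therefore

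$$|\Pi-zz^\top|=gg^\top-S\Pi S=:W_0,\qquad\|W-W_0\|_F\to0.$$

The matrix $W_0$ is a rank-one matrix of norm $r$ minus an orthogonal projector. It has at most one positive eigenvalue, and its largest eigenvalue is at least $r-1$. This proves (1).

For (2), note that $|z_iz_j|\le\mu$ and $z^\top Cz\le r-r^2+o(1)$. Hence

$$\operatorname{vol}=\sum_{i,j}|c_{ij}|\ge\frac{|z^\top Cz|}\mu\ge cN$$

eventually, for some constant $c>0$. On the other hand, $|\mathbf 1_A^\top(W-W_0)\mathbf 1_B|\le N\|W-W_0\|_F=o(N)$ uniformly in $A$ and $B$.

Because $W_0$ has at most one positive eigenvalue and $\mathbf 1^\top W_0\mathbf 1>0$,

$$(\mathbf 1_A^\top W_0\mathbf 1_A)(\mathbf 1^\top W_0\mathbf 1)\le(\mathbf 1_A^\top W_0\mathbf 1)^2.$$

Dividing by $\operatorname{vol}^2$ gives $W(A,A)/\operatorname{vol}\le\pi_A^2+o(1)$. This is (VI.4).

For (3), the identity $\Pi C=\Pi$ and (VI.1) give $\Pi z\to0$. Since $\|D_jz\|^2=d_j$, we get $\|D_jCD_j\|_F^2\to d_j+d_j^2$ and $\|CD_j\|_F^2\to d_j+rd_j$. □

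**Remark 3:** Corollary 2 concerns the standard affinity $W$. It does not say that the labels cannot be extracted from $C$ in another way. Indeed, $\Pi$ is still visible in (VI.1).

## VII. SUBSPACE SEGMENTATION WITH A SPARSE TERM

In this section we determine how much entrywise penalty repairs the model. Consider

$$\min_{C\in\mathcal F}\ \mathcal P(C)+\lambda\mathcal P^*(C). \tag{VII.1}$$

We also allow the discontinuous function $p(t)=1_{\{t\ne0\}}$, for which $\mathcal P$ is the rank and $\mathcal P^*$ is the $\ell_0$ norm.

We need a sharp bound on how much the deletion of off-diagonal blocks can increase a Schatten quasi-norm. For positive semidefinite matrices with two diagonal blocks, the bound follows from Audenaert's norm compression inequality [17, Theorem 5]. A nonzero matrix with zero diagonal is never positive semidefinite, so we remove this assumption by means of Lemma 2.

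**Lemma 5:** Let $0<q<1$. For every square matrix $C$ and every partition of its indices,

$$\|C^B\|_{S_q}^q\le\|C\|_{S_q}^q+(1-2^{q-1})\sum_{i,j}|(C-C^B)_{ij}|^q. \tag{VII.2}$$

*Proof:* Consider $\psi(s)=2s^q-(s+1)^q-|s-1|^q$ for $s\ge0$. Its derivative is positive on $(0,1)$. It is negative on $(1,\infty)$, by convexity of $s^{q-1}$. So $\psi\le\psi(1)=2-2^q$. By homogeneity, all real $f,g$ satisfy

$$2|f|^q\le|f+g|^q+|f-g|^q+(2-2^q)|g|^q.$$

Integrating against the measure of Lemma 2 gives

$$2\|A\|_{S_q}^q\le\|A+B\|_{S_q}^q+\|A-B\|_{S_q}^q+(2-2^q)\|B\|_{S_q}^q.$$

For a partition into two parts, take $A=C^B$ and $B=C-C^B$. The matrices $A+B$ and $A-B$ are conjugate by $I\oplus(-I)$, so they have the same singular values. Bounding $\|B\|_{S_q}^q$ entrywise by Lemma 1(1) gives (VII.2).

For more parts, split off one part at a time. Each entry outside the diagonal blocks is deleted exactly once. □

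**Theorem 4:** For the following functions, define $\lambda^*$ as in Table 1.

**TABLE 1.** Critical weight of the sparse term.

| $p(t)$ | $\lambda^*$ |
|---|---|
| $\lvert t\rvert^q$, $0<q<1$ | $1-2^{q-1}$ |
| $\log(1+\lvert t\rvert/\gamma)$, $\gamma>0$ | $1/2$ |
| $1_{\{t\neq0\}}$ | $1/4$ |

(1) If $\lambda>\lambda^*$, every optimal solution of (VII.1) is block-diagonal, for all feasible data from independent subspaces. If $\lambda=\lambda^*$, at least one optimal solution is block-diagonal.

(2) If $0\le\lambda<\lambda^*$, there are four points on two orthogonal lines for which no optimal solution is block-diagonal.

(3) For an arbitrary sparse-promoting function and data from independent subspaces, every optimal solution is block-diagonal when $\lambda>1$.

*Proof:* Optimal solutions exist in the three cases of Table 1. In the first two the objective is continuous and coercive, and in the third it takes finitely many values.

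Suppose that, for some constant $\lambda_0$,

$$\mathcal P(C^B)\le\mathcal P(C)+\lambda_0\mathcal P^*(C-C^B)\qquad\text{for all }C\in\mathcal F. \tag{VII.3}$$

Replacing $C$ by the feasible matrix $C^B$ then lowers the objective by at least $(\lambda-\lambda_0)\mathcal P^*(C-C^B)$. Lemma 1(1) gives (VII.3) with $\lambda_0=1$, which proves (3). For (1), it remains to prove (VII.3) with $\lambda_0=\lambda^*$.

For $|t|^q$, this is Lemma 5. For the other two functions, write $C=C^B+C^++C^-$, where $C^+$ and $C^-$ are the strictly upper and strictly lower block-triangular parts.

For the logarithm, consider the block-triangular matrix $C-C^\pm$. Multiply it on both sides by block-diagonal orthogonal matrices that put its diagonal blocks in singular value form. The result is triangular, and its eigenvalues are the singular values of $C^B$. Lemma 1 gives

$$\mathcal P(C^B)\le\mathcal P(C-C^\pm)\le\mathcal P(C)+\mathcal P^*(C^\pm).$$

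Averaging the two bounds gives (VII.3) with $\lambda_0=1/2$.

For the rank, the columns of $C^\pm$ lie in $\ker Y$ by Lemma 3(2). As $Y$ has no zero column, each nonzero column of $C^\pm$ has at least two nonzero entries. Hence

$$\operatorname{rank}(C^B)\le\operatorname{rank}(C-C^\pm)\le\operatorname{rank}(C)+\tfrac12\|C^\pm\|_0.$$

Averaging gives (VII.3) with $\lambda_0=1/4$.

To prove (2), let $t\ge1$ and put

$$Y=\begin{pmatrix}1&t&0&0\\0&0&1&t\end{pmatrix},\qquad A=\begin{pmatrix}0&t\\1/t&0\end{pmatrix},\qquad B=\begin{pmatrix}0&t\\0&-1\end{pmatrix}.$$

The only block-diagonal feasible matrix is $A\oplus A$, and $\mathcal P(A\oplus A)=2p(t)+2p(1/t)$. Since $(1,t)B=0$, the matrix

$$C=\begin{pmatrix}A&B\\B&A\end{pmatrix}$$

is also feasible. It is orthogonally similar to

$$(A+B)\oplus(A-B)=\begin{pmatrix}0&2t\\1/t&-1\end{pmatrix}\oplus\begin{pmatrix}0&0\\1/t&1\end{pmatrix}.$$

Thus $C$ has rank $3$ and eight nonzero entries, while $A\oplus A$ has rank $4$ and four nonzero entries. This settles the third case.

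In the first two cases, Lemma 1(1) gives $\mathcal P(C)\le p(2t)+2p(1/t)+2p(1)$. Also $\mathcal P^*(C)-\mathcal P^*(A\oplus A)=2p(t)+2p(1)$. So $C$ is strictly better than $A\oplus A$ whenever

$$\lambda<\frac{2p(t)-p(2t)-2p(1)}{2p(t)+2p(1)}.$$

As $t\to\infty$, the right side tends to $1-2^{q-1}$ for $|t|^q$ and to $1/2$ for the logarithm. □

**Remark 4:** For the first two rows of Table 1, the extremal examples use points of very different lengths. For unit vectors, the example of Corollary 1 with $d=1$ shows that block-diagonality can still fail whenever

$$\lambda<\frac{2p(1)-p(2)}{8p(1/2)}. \tag{VII.4}$$

Indeed, joining the clusters saves $2p(1)-p(2)$ and creates eight entries of size $1/2$. For $|t|^q$, the right side equals $2^{q-2}\lambda^*$. Normalizing the data can therefore lower the critical weight by less than a factor of four.

## VIII. EXAMPLES

In this section we apply the results to the penalty used in the experiments of [1] and to a standard random model.

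### A. THE FRACTION FUNCTION

Let $p(t)=a|t|/(1+a|t|)$ with $a>0$. This function is strict, so by Theorem 1 no block-diagonal matrix is a local minimizer of (III.1).

In Theorem 2 we have $\kappa=a/((a+1)(2a+1))$ and $\delta\le2/(a+1)$. Hence, for all feasible data from $k$ independent subspaces, every $\varepsilon$-optimal solution with $\varepsilon\le\kappa$ satisfies

$$\frac1k\sum_{j=1}^k\theta_j(C)\le\frac{K(5+2/a)}k,\qquad K\le8.$$

The bound is informative for large $k$. It holds whatever the sample sizes and the angles between the subspaces.

If $a\le1/(2r+2)$, condition (H) holds with $T=1/a$, because $p(1)+p(r)<a(r+1)\le1/2=p(T)$. Theorem 3 then applies as well.

By (VII.4) and Theorem 4(3), the critical weight of the fraction function is positive and at most $1$. We have not determined its exact value.

### B. RANDOM SAMPLES

Fix $k\ge2$ independent subspaces of dimension $d$, and draw $n$ independent points uniformly from the unit sphere of each. By the law of large numbers, $Y_jY_j^\top/n$ converges almost surely to $1/d$ times the projector onto the $j$th subspace. Hence $n\ell_i\to d$ uniformly in $i$, and $\mu=O(1/N)$.

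Take $p(t)=|t|^q$ with any fixed $0<q<1$. With a free diagonal, the solution is $\Pi$, and no edge joins two different clusters. With a zero diagonal, Corollary 2 gives, almost surely and for every sequence of optimal solutions,

$$\theta_j(C)\to\frac{d+1}{kd+1}.$$

Moreover, every cut satisfies (VI.4), including the cuts between the true clusters.

## IX. CONCLUSION

In this paper, we have shown that the block-diagonal guarantee for sparse-promoting quasi-rank functions depends on letting each point represent itself. With a zero diagonal, only multiples of the nuclear norm keep a block-diagonal minimizer on all feasible data from independent subspaces. Every strictly concave penalty joins the clusters on every feasible data set without zero points. For the Schatten-$q$ and logarithmic penalties, with fixed rank and leverage scores of order $1/N$, the resulting graph asymptotically has no sparse cut. An entrywise penalty restores the guarantee, and we have found its exact worst-case weight for three standard choices. The exact weight for the fraction function remains open.
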